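\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\gP}{\mathcal P}
\newcommand{\gQ}{\mathcal Q}
\newcommand{\gZ}{\mathcal Z}
\newcommand{\gF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sens}{\mathrm{sens}}

\title{Certifying Distributional Fairness Tightly\\ with a Single Convex Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional fairness certificate bounds the loss of a model on every distribution that has equal base rates and lies in a Hellinger ball around the data distribution. For general shifting with $S$ groups and $C$ labels, the certificate of Kang et al.\ (2022) is a maximum of convex relaxations over a grid of $T^{S+C}$ boxes, and it is not tight. In this paper, we show that \emph{one} convex program solves the problem. Its value is the best certificate that the loss distribution and the loss bound allow. It equals the true worst case whenever the loss can approach its bound in every subpopulation, as the 0-1 loss does for any classifier that is not constant on a group. It never exceeds the earlier certificate, and it can be non-trivial where that one is vacuous. We then determine how far this tractability extends. For the power divergence of order $\alpha$, certification takes polynomial time if $\alpha\le 1/2$ and is NP-hard if $\alpha>1/2$, so the Hellinger distance is exactly the boundary case. The sensitive shifting problem, previously stated to be convex, is NP-hard at every fixed radius, and we give an approximation scheme for it when $\min\{S,C\}$ is fixed. Finally, we give a certificate from $n$ samples whose slack is $\widetilde O(\sqrt{SC/n})$.
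\end{abstract}

\section{Introduction}

Machine learning (ML) models are often trained on data in which the label is correlated with a sensitive attribute. A model that relies on this correlation may perform badly once it disappears. Kang, Li, Weber, Liu, Zhang and Li~\cite{kang} turned this observation into a notion of \emph{certified fairness}. A certificate bounds the expected loss on every test distribution $\gQ$ that is close to the data distribution $\gP$ and gives all groups the same base rates. Under \emph{general shifting}, $\gQ$ is otherwise arbitrary. Under \emph{sensitive shifting}, it may only reweight the subpopulations defined by group and label.

The difficulty is that distributions with equal base rates do not form a convex set. The main theorem of~\cite[Thm.~3]{kang}, which treats general shifting, therefore searches a grid over the group and label proportions. With $S$ groups, $C$ labels and granularity $T$, the grid has $T^{S+C}$ boxes. The bound loses accuracy in each box, and loses again by using only two moments of the loss. It is also stated under an extra assumption on the shift inside each subpopulation.

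In this work, we show that the general shifting problem is convex in the right variables. We optimize over the square root of the density of $\gQ$, and we let each subpopulation use \emph{less} than its prescribed mass. The unused mass can always be placed where the loss is largest. The base rate condition then becomes a family of second-order cone constraints, and the bilinear part of the objective becomes a constant.

\medskip\noindent\underline{\textbf{Technical Contributions}}.
\begin{enumerate}[leftmargin=*]
\item We give a \emph{tight} certificate for general shifting as a \emph{single convex program}, for any $S$ and $C$ and with no assumption on subpopulation shifts. We also give an explicit spectral dual (Theorem~\ref{thm:main}).
\item Using only the means and variances used in~\cite{kang}, we obtain the optimal certificate from one cone program with $2SC+S+C$ variables. It is at most the bound of~\cite{kang} for every $T$ (Theorem~\ref{thm:moments}).
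\item We prove that sensitive shifting is NP-hard at every fixed radius, which corrects the convexity claim of~\cite[Thm.~2]{kang}. We solve it to accuracy $O(T^{-2})$ with $T^{\min\{S,C\}-1}$ convex programs (Theorems~\ref{thm:hard} and~\ref{thm:scheme}).
\item Other distances were left open in~\cite{kang}. We classify the power divergences: certification is polynomial for orders $\alpha\le1/2$ and NP-hard for orders $\alpha>1/2$ (Theorem~\ref{thm:dichotomy}).
\item We give a finite-sample certificate that is again one cone program, with a two-sided guarantee that does not depend on the smallest subpopulation (Theorem~\ref{thm:sample}).
\end{enumerate}

\paragraph{Related Work}
Fairness under distribution shift has been studied through the transfer of group fairness~\cite{chen}, distributional individual fairness~\cite{wicker}, and stability under changes of group composition~\cite{taturyan}. These works certify other quantities. For the problem considered here, the best earlier bound that we know is that of~\cite{kang}, which builds on the mean--variance bound of Weber et al.~\cite{weber}. We take the problem, the decomposition into subpopulations, and the product parameterization of their masses from~\cite{kang}.

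Without a fairness constraint, the worst case over a divergence ball is a classical convex problem, and placing mass at a point of maximal loss is a standard device there~\cite{bental,kuhn}. Xu, Lanzetti and Paccagnan~\cite{xu} recently gave asymptotically tight finite-sample certificates for binary losses over unconstrained balls. Like them, and following Anderson~\cite{anderson}, we use a confidence band for a distribution function. Independence constraints in Wasserstein balls lead to non-convex problems, which have been treated by relaxation~\cite{chaouach,kharitenko}.

The closest structural result is due to Lapidoth and Pfister~\cite{lp}. They show that finding the nearest product distribution in R\'enyi divergence is convex for the orders corresponding to our $\alpha\le1/2$, and is not convex in general beyond them. In the Hellinger case the answer is a singular value. In our setting this decides \emph{feasibility}. Our results concern the worst-case \emph{loss} over the feasible set, and Theorem~\ref{thm:hard} shows that convex feasibility alone does not make that tractable.

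\section{Certified Fairness on Fair Base Rate Distributions}\label{sec:setup}

In this section, we fix notation and recall the two certification problems of~\cite{kang}.

\textbf{Notations.}
A data point is $z=(X,Y)\in\gZ=\mathcal X\times[C]$, and $X$ contains a sensitive attribute $X_s\in[S]$. The model $h$ is fixed, and we write $\ell(z)\in[0,M]$ for its loss at $z$. We only assume that $\ell$ is measurable. We put $f=M-\ell\ge0$.

The index $c=(s,y)$ always denotes a subpopulation, or \emph{cell}, $\gZ_c=\{X_s=s,Y=y\}\neq\emptyset$. Its indicator is $\one_c$ and its mass is $p_c=\gP(\gZ_c)$. If $p_c>0$, then $E_c$ and $V_c$ are the mean and variance of $\ell$ under $\gP_c=\gP(\cdot\mid\gZ_c)$. Unmarked expectations, inner products and norms are those of $L^2(\gP)$. We write $\Delta_S$ for the probability simplex and $\|\cdot\|_\op$ for the largest singular value.

The Hellinger distance satisfies $H^2(\gP,\gQ)=1-A(\gP,\gQ)$, where $A(\gP,\gQ)=\int\sqrt{d\gP\,d\gQ}$ is the \emph{affinity}. For a radius $\rho$ we set
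\[
\tau=1-\rho^2,\qquad \sigma=\big\|(\sqrt{p_{s,y}})_{s,y}\big\|_\op .
\]
Thus $H(\gP,\gQ)\le\rho$ means $A(\gP,\gQ)\ge\tau$. An infeasible maximization has value $-\infty$, and an infeasible minimization has value $+\infty$.

\begin{definition}[Fair Distribution]
$\gQ$ is \emph{fair} if $\gQ(Y=y\mid X_s=s)$ is the same for all groups $s$ of positive mass. Equivalently, $\gQ(\gZ_{s,y})=k_sr_y$ for some $k\in\Delta_S$ and $r\in\Delta_C$.
\end{definition}

\begin{problem}[General Shifting]\label{prob:general}
Bound from above
\[
R(\tau)=\sup\{\E_\gQ[\ell]:\ \gQ\text{ fair},\ A(\gP,\gQ)\ge\tau\}.
\]
\end{problem}

\begin{problem}[Sensitive Shifting]\label{prob:sens}
Assume that all $p_c>0$, and require in addition that $\gQ=\sum_c k_sr_y\gP_c$. That is, bound from above
\begin{equation}\label{eq:sens}
R_\sens(\tau)=\max\Big\{\sum_c k_sr_yE_c:\ k\in\Delta_S,\ r\in\Delta_C,\ \sum_c\sqrt{p_ck_sr_y}\ge\tau\Big\}.
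\end{equation}
\end{problem}

\section{Convex Certification Framework}

We first present the reformulation behind our certificates. We then treat general shifting, which turns out to be the easier problem, followed by sensitive shifting, other divergences, and sampling error.

\subsection{Core Idea: Square-Root Densities with Unused Mass}

Write a fair distribution as $\gQ=\psi^2\gP+(\text{remainder})$, with a non-negative remainder. The first part cannot exceed the mass $k_sr_y$ in any cell. This suggests the set
\begin{equation}\label{eq:F}
\gF_\tau=\Big\{(k,r,\psi)\in\Delta_S\times\Delta_C\times L^2(\gP):\ \E[\psi]\ge\tau,\quad \|\psi\one_c\|\le\sqrt{k_sr_y}\ \ \forall c\Big\}.
\end{equation}
A norm is convex and a geometric mean is concave, so $\gF_\tau$ is convex. This would fail if the cell constraints were equalities. The next lemma shows that the inequalities lose nothing.

\begin{lemma}\label{lem:core}
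The set $\gF_\tau$ is non-empty if and only if $\tau\le\sigma$. For any numbers $M_c\ge\sup_{\gZ_c}\ell$,
\begin{equation}\label{eq:core}
R(\tau)\le\sup_{(k,r,\psi)\in\gF_\tau}\ \sum_c k_sr_yM_c-\sum_c\E\big[(M_c-\ell)\psi^2\one_c\big].
\end{equation}
Equality holds if $M_c=\sup_{\gZ_c}\ell$ for every $c$.
\end{lemma}

The proof is in Appendix~\ref{app:core}. The only non-concave term in~\eqref{eq:core} is the first sum. When every $M_c$ is the common bound $M$, as in~\cite{kang}, this sum equals $M$.

\subsection{Tight Certificates for General Shifting}

\begin{theorem}\label{thm:main}
Let $0\le\ell\le M$ and $\tau\le\sigma$. The optimization
\begin{equation}\label{eq:U}
U(\tau)=M-\min_{(k,r,\psi)\in\gF_\tau}\E[f\psi^2]
\end{equation}
is \textbf{convex} and has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It is a certificate for Problem~\ref{prob:general}, that is, $R(\tau)\le U(\tau)$. It depends only on $\tau$, $M$ and the law of $(X_s,Y,\ell)$ under $\gP$.
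\item It is \textbf{tight}: $R(\tau)=U(\tau)$ if $\sup_{\gZ_c}\ell=M$ for all $c$. For every law of $(X_s,Y,\ell)$, no smaller number is a certificate for all losses in $[0,M]$ with that law.
\item For $t\in(0,\infty)^{S\times C}$, define the $S\times C$ matrix $G(t)$ and the number $N(t)$ by
\[
G(t)_c=\Big\|\frac{t_c}{t_c+f}\one_c\Big\|,\qquad N(t)=\sum_c\E\Big[\frac{f}{(t_c+f)^2}\one_c\Big].
\]
If $0<\tau<\sigma$, then, with $0/0=0$,
\begin{equation}\label{eq:dual}
U(\tau)=M-\sup_t\frac{\big(\tau-\|G(t)\|_\op\big)_+^2}{N(t)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Parts (i) and (ii) follow from Lemma~\ref{lem:core} with $M_c=M$. For (iii), split $\E[\psi]$ using $1=\frac{t_c}{t_c+f}+\frac{f}{t_c+f}$. The cell constraints bound the first part by $\|G(t)\|_\op$, and the objective controls the second. Lagrange multipliers give a $t$ for which nothing is lost. The full proof is in Appendix~\ref{app:main}.
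\end{proof}

\paragraph{Implications.}
Suppose that $(X_s,Y,f)$ takes finitely many values $i$, with probabilities $p_i$. In the variables $x_i=\sqrt{p_i}\,\psi_i$, the certificate is the second-order cone program
\begin{equation}\label{eq:socp}
U(\tau)=M-\min_{k\in\Delta_S,\,r\in\Delta_C,\,x}\Big\{\sum_if_ix_i^2:\ \sum_i\sqrt{p_i}\,x_i\ge\tau,\quad\sum_{i\in c}x_i^2\le k_sr_y\ \ \forall c\Big\}.
\end{equation}
For the 0-1 loss it has $2SC+S+C$ variables. The condition in (ii) then says that the classifier is not constant on any group, so \eqref{eq:socp} is the exact worst-case error of every such classifier.

Every choice of $t$ in~\eqref{eq:dual} gives a valid certificate. An auditor can therefore check a claimed bound with one singular value computation, without trusting a solver.

The proof of~\eqref{eq:core} never changes $(k,r)$. Parts (i) and (ii) thus remain true under any closed convex constraint on $(k,r)$. This covers the non-skewness constraints $|k_s-k_{s'}|\le\Delta$ of~\cite{kang} for any number of groups.

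\medskip
To compare with~\cite{kang} on equal information, we now use only $p_c$, $E_c$ and $V_c$. As there, we assume $p_c>0$ and $E_c<M$. Define
\[
m_c=M-E_c,\qquad L_c=m_c+\frac{V_c}{m_c},\qquad \theta_c\in(0,\pi/2]\ \text{ with }\ \sin^2\theta_c=\frac{m_c}{L_c}.
\]
Let $\bar\ell_T$ be the certificate of~\cite[Thm.~3]{kang} at granularity $T$, recalled in Appendix~\ref{app:background}.

\begin{theorem}\label{thm:moments}
For $\tau\le\sigma$, consider the \textbf{convex} optimization
\begin{equation}\label{eq:U2}
\begin{aligned}
U_2(\tau)=M-\min_{k\in\Delta_S,\,r\in\Delta_C,\,a,b\ge0}\quad&\sum_cL_ca_c^2\\
\mathrm{s.t.}\quad&\sum_c\sqrt{p_c}\,(a_c\sin\theta_c+b_c\cos\theta_c)\ge\tau,\qquad a_c^2+b_c^2\le k_sr_y\ \ \forall c .
\end{aligned}
\end{equation}
For every $T$,
\[
R(\tau)\le U(\tau)\le U_2(\tau)\le\bar\ell_T .
\]
Moreover, $R(\tau)=U_2(\tau)$ for some instance with the given $p_c,E_c,V_c$ and $M$.
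\end{theorem}

\begin{proof}[Proof sketch]
In each cell we project $\psi$ onto $f$, which is the Gram matrix argument of~\cite{weber} in geometric form. This gives $U\le U_2$, with equality for two-point losses. In polar coordinates, \eqref{eq:U2} becomes the non-convex program that the grid of~\cite{kang} relaxes. The full proof is in Appendix~\ref{app:moments}.
\end{proof}

In particular, the assumption on subpopulation shifts in~\cite[Thm.~3]{kang} is unnecessary. For the 0-1 loss we have $U=U_2$, and the gain is the removal of the grid and its error. For other losses $U$ can also be strictly smaller than $U_2$ (Section~\ref{sec:examples}).

\subsection{Hardness and Approximation for Sensitive Shifting}

Program~\eqref{eq:sens} is described as convex in~\cite[Thm.~2]{kang}. Its feasible set is convex, but its objective is bilinear rather than linear. Unless $\mathrm P=\mathrm{NP}$, no efficient reformulation can repair this.

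\begin{theorem}\label{thm:hard}
Fix a rational $\tau\in(0,1)$. It is \textbf{NP-hard} to approximate $R_\sens(\tau)$ within $\tau(1-\tau)^4/(800S^5)$, even if $S=C$, all $p_c>0$, and all $E_c\in[0,1]$.
\end{theorem}

\begin{proof}[Proof sketch]
A nearly diagonal $p$ forces $k\approx r$ at the optimum. The objective then encodes the Motzkin--Straus program for the clique number. One heavy cell adjusts the construction to the given radius. The full proof is in Appendix~\ref{app:hard}.
\end{proof}

If $\ell\equiv E_c$ on each cell, the right side of~\eqref{eq:core} with $M_c=E_c$ is exactly~\eqref{eq:sens}. Sensitive shifting is therefore a special case of general shifting with cell-dependent suprema, and Theorem~\ref{thm:hard} explains why Theorem~\ref{thm:main} uses a common bound. Cell-dependent suprema can still be handled when either $S$ or $C$ is small.

\begin{theorem}\label{thm:scheme}
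Let $\tau\le\sigma$, $d=\min\{S,C\}-1$ and $T\ge1$, and suppose the numbers $\sup_{\gZ_c}\ell\in[0,M]$ are given. Then $T^d$ convex programs yield a number in $[R(\tau),\,R(\tau)+dM/T^2]$. Given the $E_c$, the same holds for $R_\sens(\tau)$.
\end{theorem}

The proof, in Appendix~\ref{app:scheme}, applies the secant method of Vavasis~\cite{vavasis} to Lemma~\ref{lem:core}. For binary labels, accuracy $\epsilon$ needs $\lceil\sqrt{M/\epsilon}\,\rceil$ programs, whatever the number of groups.

\subsection{Certified Fairness with Other Divergences}

For $\alpha>0$, the power divergence on a finite space is
\[
D_\alpha(\gQ\|\gP)=\frac1{1-\alpha}\Big(1-\sum_iq_i^\alpha p_i^{1-\alpha}\Big),\qquad D_1(\gQ\|\gP)=\mathrm{KL}(\gQ\|\gP).
\]
For $\alpha\ge1$ it is infinite unless $\gQ\ll\gP$. We have $D_{1/2}=2H^2$ and $D_2=\chi^2$, and the balls of $D_\alpha$ are the R\'enyi balls of order $\alpha$. Let $R_\alpha(\gamma)$ be the largest expected loss of a fair $\gQ$ with $D_\alpha(\gQ\|\gP)\le\gamma$.

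\begin{problem}[Certification of Order $\alpha$]\label{prob:alpha}
The input is a finite space $\gZ$ with rational probabilities and rational losses in $[0,1]$, together with rationals $\gamma\ge0$ and $\epsilon>0$, all in binary. Every cell contains a point of loss $1$, possibly of probability zero. Output $\bar\ell\in\mathbb Q\cup\{-\infty\}$ with
\[
R_\alpha(\gamma)\le\bar\ell\le R_\alpha(\gamma+\epsilon)+\epsilon .
\]
\end{problem}

\begin{theorem}\label{thm:dichotomy}
Fix a rational $\alpha>0$. Problem~\ref{prob:alpha} is solvable in \textbf{polynomial time} if $\alpha\le1/2$, and it is \textbf{NP-hard} if $\alpha>1/2$.
\end{theorem}

\begin{proof}[Proof sketch]
For $\alpha\le1/2$, the cell constraints are convex in the variables $q_i^\alpha$. For $1/2<\alpha<1$, a diagonal $p$ makes each group proportion prefer either zero or a prescribed value, which encodes \textsc{Subset Sum}. For $\alpha\ge1$, the cells charged by $\gQ$ must form a biclique in the support of $p$. The full proof is in Appendix~\ref{app:dichotomy}.
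\end{proof}

In particular, on finite instances the Hellinger certificate is computable in time polynomial in the input size and $\log(1/\epsilon)$, with $S$ and $C$ part of the input.

\subsection{Certificates from Finitely Many Samples}

Suppose we have $n$ i.i.d.\ samples from $\gP$ that are independent of the model. For $x\in[0,M]$, let $F_c(x)=\gP(\gZ_c\cap\{f\le x\})$, and let $\hat F_c(x)$ be the empirical frequency of the same event. Given $\delta\in(0,1)$, put
\[
\varepsilon_n=\frac{1+\sqrt{\ln(2nSC/\delta)}}{\sqrt n},\qquad
\bar F_c=\Big(\sqrt{\hat F_c}+\varepsilon_n\Big)^2,\qquad
\kappa_n=\varepsilon_n\sqrt{SC\,(12+\ln n)} .
\]
Each $\bar F_c$ is the distribution function of a finite measure on $[0,M]$. Together these measures have at most $n+SC$ atoms. Let $\hat U(\tau)$ be the value of~\eqref{eq:socp} when the $f_i$ and $p_i$ are the locations and masses of these atoms, without normalization.

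\begin{theorem}\label{thm:sample}
With probability at least $1-\delta$, simultaneously for all $\tau<\sigma$,
\[
R(\tau)\le U(\tau)\le\hat U(\tau)\le U(\tau-\kappa_n)\le U(\tau)+\frac{M\kappa_n}{\sigma-\tau}.
\]
\end{theorem}

Sampling thus costs no more than increasing $\rho^2$ by $\kappa_n=\widetilde O(\sqrt{SC/n})$. This holds even if some cells contain no samples. The proof is in Appendix~\ref{app:sample}.

\section{Worked Examples}\label{sec:examples}

We compare the certificates by exact calculation. We report no experiments on data.

\paragraph{Tightness.}
Let $M=1$ and $\tau=3/5$, and let $\gP$ be fair with all $p_c>0$. In every cell, let $\ell=3/4$ with probability $4/5$ and $\ell=0$ otherwise. Take $k$ and $r$ to be the marginals of $p$, so that $k_sr_y=p_c$.

Here $m_c=2/5$, $V_c=9/100$ and $\cos\theta_c=3/5$. The point $a_c=0$, $b_c=\sqrt{p_c}$ is feasible in~\eqref{eq:U2}. Hence $\bar\ell_T\ge U_2=1$, and the earlier certificate is vacuous at every granularity.

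On the other hand, $\E[1/f]=17/5$ and $\E[1/f^2]=13$. By Cauchy--Schwarz, every feasible $\psi$ has $\E[f\psi^2]\ge\tau^2/\E[1/f]=9/85$. The function $\psi=3/(17f)$ attains this value. It is feasible because $\E[\psi]=3/5$ and $\|\psi\one_c\|^2=\frac{117}{289}p_c$. Thus $U=76/85<0.9$.

\paragraph{Cost.}
The experiments in~\cite{kang} use $S=C=2$ and grid width $0.005$, which gives $200^2=40{,}000$ boxes per radius. Program~\eqref{eq:U2} has $12$ variables, is solved once, and returns a bound that is at least as good. For $S=C=10$ it has $220$ variables, while the number of boxes meeting $\Delta_S\times\Delta_C$ grows like $T^{18}$.

\section{Conclusion}

We have shown that fairness certification under general shifting is one convex program, and that its value is the best bound available from the law and the range of the loss. The problem becomes NP-hard if the subpopulations are frozen or if the order of the divergence exceeds $1/2$. For $1/2<\alpha<1$ our reduction needs high accuracy, and we leave open whether time polynomial in $1/\epsilon$ is possible there.

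\appendix
\part*{Appendices}

\section{Background Results}\label{app:background}

\subsection{The Earlier Certificate}

The proof of~\cite[Thm.~3]{kang}, in Appendix~C.5 of that paper, passes through the following non-convex program, written in our notation:
\begin{equation}\label{eq:old}
\begin{aligned}
\bar\ell_*=\max_{k\in\Delta_S,\,r\in\Delta_C,\,x}\quad&\sum_ck_sr_y\Big(E_c+2\sqrt{V_c\,x_c(1-x_c)}+(1-x_c)\Big(m_c-\frac{V_c}{m_c}\Big)\Big)\\
\mathrm{s.t.}\quad&\sum_c\sqrt{p_ck_sr_yx_c}\ge\tau,\qquad\frac{V_c}{m_c^2+V_c}\le x_c\le1\ \ \forall c .
\end{aligned}
\end{equation}
To obtain $\bar\ell_T$, the range of each $k_s$ and $r_y$ is cut into $T$ equal intervals. In each box, every occurrence of these variables is replaced by the endpoint that enlarges the objective or the feasible set, and the maximum over boxes is taken. Hence $\bar\ell_*\le\bar\ell_T$ for every $T$. These are steps (C) and (D) of that proof.

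\subsection{Standard Tools}

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Lagrange multipliers}~\cite[\S8.3]{luenberger}. Suppose $x^*$ minimizes a convex function $g_0$ on a convex subset $\Omega$ of a vector space, subject to finitely many convex constraints $g_j\le0$ that hold strictly at some point of $\Omega$. Then there are $\lambda_j\ge0$ such that $x^*$ minimizes $g_0+\sum_j\lambda_jg_j$ on $\Omega$ and $\lambda_jg_j(x^*)=0$.
\item \emph{Ellipsoid method}~\cite[Thm.~4.3.13]{gls}. Let a convex body be given by a weak membership oracle and explicit inner and outer balls. The minimum on it of a convex function, evaluable to any precision and with a known Lipschitz bound near the body, can be found within $\eta$ in oracle time polynomial in the size of these data and $\log(1/\eta)$.
\item \emph{Motzkin--Straus}~\cite{ms}. A graph with adjacency matrix $\Gamma$ and clique number $\omega$ satisfies $\max_{x\in\Delta_n}x^\top\Gamma x=1-1/\omega$.
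\item \textsc{Clique} and \textsc{Subset Sum} are NP-hard~\cite{karp}. So is deciding whether a bipartite graph has a biclique with at least a given number of edges~\cite{peeters}.
\end{enumerate}

\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

\textbf{(1) Feasibility.} For fixed $(k,r)$, Cauchy--Schwarz and the cell constraints give $\E[\psi]\le\sum_c\sqrt{p_ck_sr_y}$. Equality holds when $\psi=\sqrt{k_sr_y/p_c}$ on each cell with $p_c>0$. The vectors $\sqrt k$ and $\sqrt r$ range over all non-negative unit vectors. Hence every entrywise non-negative matrix $W$ satisfies
\begin{equation}\label{eq:op}
\max_{k\in\Delta_S,\,r\in\Delta_C}\sum_cW_c\sqrt{k_sr_y}=\|W\|_\op .
\end{equation}
The largest possible value of $\E[\psi]$ is therefore $\sigma$.

\textbf{(2) Upper bound.} Let $\gQ$ be fair with marginals $(k,r)$ and $A(\gP,\gQ)\ge\tau$. Take its Lebesgue decomposition $\gQ=\psi^2\gP+\gQ^\perp$, with $\psi\ge0$. Then $\E[\psi]=A(\gP,\gQ)$ and $\|\psi\one_c\|^2\le\gQ(\gZ_c)=k_sr_y$, so $(k,r,\psi)\in\gF_\tau$. Since $M_c-\ell\ge0$ on $\gZ_c$,
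\[
\E_\gQ[\ell]=\sum_ck_sr_yM_c-\sum_c\int_{\gZ_c}(M_c-\ell)\,d\gQ
\le\sum_ck_sr_yM_c-\sum_c\E[(M_c-\ell)\psi^2\one_c].
\]

\textbf{(3) Equality.} Let $M_c=\sup_{\gZ_c}\ell$, let $(k,r,\psi)\in\gF_\tau$, and let $\eta>0$. Choose $z_c\in\gZ_c$ with $\ell(z_c)\ge M_c-\eta$, and set
\[
\gQ=\psi^2\gP+\sum_c\big(k_sr_y-\|\psi\one_c\|^2\big)\delta_{z_c}.
\]
This is a probability measure with cell masses $k_sr_y$, so it is fair. From $\gQ\ge\psi^2\gP$ we get $A(\gP,\gQ)\ge\E|\psi|\ge\tau$. Finally,
\[
\E_\gQ[\ell]\ge\E[\ell\psi^2]+\sum_c\big(k_sr_y-\|\psi\one_c\|^2\big)M_c-\eta,
\]
which is the objective of~\eqref{eq:core} minus $\eta$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The set $\gF_\tau$ is closed, bounded and convex in a Hilbert space. The objective is continuous and convex because $0\le f\le M$. So the minimum in~\eqref{eq:U} is attained. We denote it by $D$.

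\textbf{(1) Parts (i) and (ii).} Lemma~\ref{lem:core} with $M_c=M$ gives $R\le U$, with equality when all cell suprema equal $M$. Replacing $\psi$ by $\E[\psi\mid X_s,Y,\ell]$ preserves $\E[\psi]$. By Jensen's inequality it increases neither $\|\psi\one_c\|$ nor $\E[f\psi^2]$. Hence $U$ depends only on the law of $(X_s,Y,\ell)$. Any such law is realized on $[S]\times[0,M]\times[C]$ with the middle coordinate as the loss. There all cell suprema equal $M$, so $R=U$ and no smaller certificate is valid.

\textbf{(2) Weak duality.} For $(k,r,\psi)\in\gF_\tau$ and any $t$, Cauchy--Schwarz and~\eqref{eq:op} give
\[
\tau\le\sum_c\E\Big[\psi\frac{t_c}{t_c+f}\one_c\Big]+\sum_c\E\Big[\sqrt f\psi\cdot\frac{\sqrt f}{t_c+f}\one_c\Big]
\le\|G(t)\|_\op+\sqrt{\E[f\psi^2]\,N(t)} .
\]
So the supremum in~\eqref{eq:dual} is at most $D$. This proves (iii) if $D=0$.

\textbf{(3) Strong duality.} Assume $D>0$. We drop the vacuous constraints of cells with $p_c=0$, and set $W_c=0$ and $t_c=1$ for them. Since $\tau<\sigma$, there are strictly positive $k,r$ with $\sum_c\sqrt{p_ck_sr_y}>\tau$. For small $\eta>0$, the function $(1-\eta)\sqrt{k_sr_y/p_c}$ then satisfies all constraints strictly.

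By (T1), there are $\lambda\ge0$ and $W_c\ge0$ such that an optimal $(k,r,\psi)$ minimizes
\[
\E[f\psi^2]+2\lambda(\tau-\E[\psi])+2\sum_cW_c\big(\|\psi\one_c\|-\sqrt{k_sr_y}\big)
\]
on $\Delta_S\times\Delta_C\times L^2(\gP)$, with minimum $D$. If $\lambda=0$, the zero function would give $D\le0$. So $\lambda>0$ and $\E[\psi]=\tau$. Minimality in $(k,r)$, equation~\eqref{eq:op} and complementary slackness give
\begin{equation}\label{eq:slack}
\sum_cW_c\|\psi\one_c\|=\sum_cW_c\sqrt{k_sr_y}=\|W\|_\op .
\end{equation}
For each cell with $p_c>0$ we now define $t_c\in[0,\infty]$. At the endpoints, $G$ and $N$ are understood as limits, which exist by monotone and dominated convergence.
\begin{itemize}[leftmargin=*]
\item If $\psi\one_c\ne0$, put $t_c=W_c/\|\psi\one_c\|$. Stationarity in $\psi$ gives $(t_c+f)\psi=\lambda$ almost surely on $\gZ_c$. In particular $t_c+f>0$ there, and $\lambda G(t)_c=t_c\|\psi\one_c\|=W_c$. The cell contributes $\E[f\psi^2\one_c]/\lambda^2$ to $N(t)$.
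\item If $\psi\one_c=0$, put $t_c=\infty$. The derivative in the direction $\one_c$ is non-negative, so $W_c\ge\lambda\sqrt{p_c}=\lambda G(t)_c$. The cell contributes $0$ to $N(t)$.
\end{itemize}
Thus $N(t)=D/\lambda^2$, and $\|G(t)\|_\op\le\|W\|_\op/\lambda$ by~\eqref{eq:op}. Multiply the stationarity equations by $\psi$, integrate, and use~\eqref{eq:slack}. This gives $\|W\|_\op+D=\lambda\tau$. Hence $\tau-\|G(t)\|_\op\ge D/\lambda$, and the ratio in~\eqref{eq:dual} is at least $D$. Approximating $t$ by finite positive matrices completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

We have $\E[f\one_c]=p_cm_c$ and $\E[f^2\one_c]=p_cm_cL_c$.

\textbf{(1) $U\le U_2$.} Let $(k,r,\psi)\in\gF_\tau$. Passing to $|\psi|$, we may assume $\psi\ge0$. Put
\[
e_c=\frac{f\one_c}{\|f\one_c\|},\qquad a_c=\langle\psi,e_c\rangle,\qquad b_c=\|\psi\one_c-a_ce_c\|.
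\]
Then $a_c^2+b_c^2=\|\psi\one_c\|^2\le k_sr_y$. The component of $\one_c$ along $e_c$ is $\sqrt{p_c}\sin\theta_c$, and its orthogonal part has norm $\sqrt{p_c}\cos\theta_c$. Hence $\E[\psi\one_c]\le\sqrt{p_c}(a_c\sin\theta_c+b_c\cos\theta_c)$, and $(k,r,a,b)$ is feasible in~\eqref{eq:U2}. Its cost is no larger, because Cauchy--Schwarz gives
\[
L_ca_c^2=\frac{\E[f\psi\one_c]^2}{\E[f\one_c]}\le\E[f\psi^2\one_c].
\]

\textbf{(2) $U_2=\bar\ell_*$.} In~\eqref{eq:U2} we may increase $b_c$ until $a_c^2+b_c^2=k_sr_y$. Write $(a_c,b_c)=\sqrt{k_sr_y}\,(\sin\varphi_c,\cos\varphi_c)$ with $\varphi_c\in[0,\pi/2]$. The cell contributes $\sqrt{p_ck_sr_y}\cos(\theta_c-\varphi_c)$ to the constraint and $k_sr_yL_c\sin^2\varphi_c$ to the cost. If $\varphi_c>\theta_c$, lowering it to $\theta_c$ harms neither. So we may take $\varphi_c\in[0,\theta_c]$.

The map $\varphi_c\mapsto x_c=\cos^2(\theta_c-\varphi_c)$ is then a bijection onto $[V_c/(m_c^2+V_c),1]$, and the constraint becomes that of~\eqref{eq:old}. Since $L_c\sin^2\theta_c=m_c$ and $L_c\cos^2\theta_c=V_c/m_c$,
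\begin{align*}
M-L_c\sin^2\varphi_c&=M-\Big(\sqrt{m_cx_c}-\sqrt{(V_c/m_c)(1-x_c)}\Big)^2\\
&=E_c+2\sqrt{V_cx_c(1-x_c)}+(1-x_c)(m_c-V_c/m_c).
\end{align*}
Summing with weights $k_sr_y$ gives the objective of~\eqref{eq:old}. Hence $U_2=\bar\ell_*\le\bar\ell_T$.

\textbf{(3) Optimality.} From $f^2\le Mf$ we get $L_c\le M$. In cell $c$, let $f=L_c$ with conditional probability $\sin^2\theta_c$, and $f=0$ otherwise. This law has the prescribed mean and variance, and for it \eqref{eq:socp} coincides with~\eqref{eq:U2}. By the proof of Theorem~\ref{thm:main}(ii), some instance with this law has $R=U=U_2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\Gamma$ be the adjacency matrix of a graph on $[n]$ with clique number $\omega$. Index groups and labels by $\{0,\dots,n\}$, and put
\[
b=\frac{\tau(1-\tau)}{2n},\qquad a=\sqrt{1-nb^2},\qquad\kappa=\frac b{4n^2}.
\]
Then $b\le\tau/2$ and $a-\tau\ge(1-\tau)/2$. Let $p_{0,0}=a^2$ and $p_{i,i}=b^2$ for $i\ge1$, with all other masses zero for now. Let $E_{i,j}=1-\kappa+\kappa\Gamma_{ij}$ for $i,j\ge1$, and $E_{i,j}=0$ otherwise.

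For $t\in[b,a]$, let $v(t)$ be the value of the program in~\eqref{eq:sens} with threshold $t$, and put $x_t=(a-t)/(a-b)$. We claim that
\begin{equation}\label{eq:clique}
x_t^2\Big(1-\frac\kappa\omega\Big)\le v(t)\le x_t^2\Big(1-\frac\kappa\omega+\frac\kappa{4n^2}\Big).
\end{equation}

\textbf{(1) Lower bound.} Take $k=r=(1-x_t,\,x_tk')$, where $k'$ is a maximizer in (T3). The affinity is $a(1-x_t)+bx_t=t$, and the objective is $x_t^2(1-\kappa/\omega)$.

\textbf{(2) Upper bound.} Let $(k,r)$ be feasible and $x=\sqrt{(1-k_0)(1-r_0)}$. If $x=0$, the objective is zero. Otherwise let $k',r'\in\Delta_n$ be the normalized restrictions to $[n]$, and write $H=H(k',r')$. By Cauchy--Schwarz, $\sqrt{k_0r_0}\le1-x$. So $t\le a(1-x)+bx(1-H^2)$, and since $a-b\le1$,
\[
x\le\frac{a-t}{a-b+bH^2}\le\frac{x_t}{1+bH^2}.
\]
The entries of $\Gamma k'$ lie in $[0,1]$, and total variation is at most $\sqrt2H$. Hence $k'^\top\Gamma r'\le1-1/\omega+\sqrt2H$. Using $\sqrt2\kappa H\le bH^2/2+\kappa^2/b$ and $1-\kappa/\omega\ge1/2$, we bound the objective by
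\[
x^2\Big(1-\frac\kappa\omega+\sqrt2\kappa H\Big)\le x^2\Big(\Big(1-\frac\kappa\omega\Big)(1+bH^2)+\frac{\kappa^2}b\Big)\le x_t^2\Big(1-\frac\kappa\omega+\frac{\kappa^2}b\Big).
\]
This proves~\eqref{eq:clique}.

\textbf{(3) Positive masses.} Put $\epsilon=\tau(1-\tau)^4/(800n^5)=(1-\tau)^3\kappa/(100n^2)$, so that $\tau\pm\epsilon\in[b,a]$. Let $\tilde p$ be the mixture of $p$ with weight $\epsilon^2/2$ of the uniform distribution. It is rational and positive, and $\|\sqrt{\tilde p}-\sqrt p\|_2^2\le\|\tilde p-p\|_1\le\epsilon^2$. Every affinity therefore changes by at most $\epsilon$, and the instance $\tilde p$ has
\[
v(\tau+\epsilon)\le R_\sens(\tau)\le v(\tau-\epsilon).
\]
We also have $x_\tau\ge(1-\tau)/2$ and $|x_{\tau\pm\epsilon}^2-x_\tau^2|\le4\epsilon/(1-\tau)$. So any $\hat v$ within $\epsilon$ of $R_\sens(\tau)$ satisfies
\[
\Big|\frac{\hat v}{x_\tau^2}-\Big(1-\frac\kappa\omega\Big)\Big|\le\frac\kappa{4n^2}+\frac{20\epsilon}{(1-\tau)^3}=\frac{0.45\,\kappa}{n^2}.
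\]
The possible values of $\kappa/\omega$ are at least $\kappa/n^2$ apart, so $\hat v$ determines $\omega$ in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

By scaling and symmetry, let $M=1$ and $C\le S$. We use the equality case of Lemma~\ref{lem:core}. For $y<C$, put $\xi_y=\sum_sk_s(M_{s,y}-M_{s,C})\in[-1,1]$, which is linear in $k$. Then
\[
\sum_ck_sr_yM_c=\sum_sk_sM_{s,C}+\frac14\sum_{y<C}\big[(r_y+\xi_y)^2-(r_y-\xi_y)^2\big].
\]
The only non-concave terms in~\eqref{eq:core} are now the $d$ squares $(r_y+\xi_y)^2$, and $r_y+\xi_y\in[-1,2]$.

Cut $[-1,2]$ into $T$ equal intervals. For each of the $T^d$ ways of choosing one interval per $y<C$, constrain $r_y+\xi_y$ to its interval and replace its square by the chord over that interval. Each resulting program maximizes a concave function on a convex set, and their feasible sets cover $\gF_\tau$. A chord lies above the square and exceeds it by at most $9/(4T^2)$. So the largest of the $T^d$ values lies in $[R,\,R+9d/(16T^2)]$. For $R_\sens$, apply this to the loss that equals $E_c$ on $\gZ_c$. \qed

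\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

For $\alpha<1$, the constraint $D_\alpha\le\gamma$ reads $\sum_iq_i^\alpha p_i^{1-\alpha}\ge\tau$, where in this proof $\tau=1-(1-\alpha)\gamma$.

\textbf{(1) The case $\alpha\le1/2$.} Let $K$ be the set of $(k,r,\phi)$ with $k,r\ge0$, $\sum_sk_s\le1$, $\sum_yr_y\le1$, and
\[
\Big(\sum_{i\in\gZ_c}|\phi_i|^{1/\alpha}\Big)^{1/2}\le\sqrt{k_sr_y}\qquad\forall c .
\]
The left side is a norm raised to the power $1/(2\alpha)\ge1$, so $K$ is convex. We have
\[
R_\alpha(\gamma)=1-\min\Big\{\sum_if_i|\phi_i|^{1/\alpha}:\ (k,r,\phi)\in K,\ \sum_ip_i^{1-\alpha}\phi_i\ge\tau\Big\}.
\]
Indeed, a feasible $\gQ$ gives the point $\phi_i=q_i^\alpha$. Conversely, increase $k$ and $r$ to probability vectors, put mass $|\phi_i|^{1/\alpha}$ on $i$, and add the unused mass of each cell to its point of loss $1$.

All coordinates on $K$ lie in $[-1,1]$, and $K$ contains the ball of radius $1/(4SC)$ around $k_s=1/(2S)$, $r_y=1/(2C)$, $\phi=0$. Weak membership only requires approximating fixed rational powers. Put $\eta=\epsilon/4$. By (T2), for any rational $w$ we can estimate within $\eta$, in polynomial time,
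\[
\min_K\ \max\Big\{\tau-\sum_ip_i^{1-\alpha}\phi_i,\ \sum_if_i|\phi_i|^{1/\alpha}-w\Big\}.
\]
We \emph{accept} $w$ if the estimate is at most $\eta$. If $w$ is rejected, the minimum is positive, so $R_\alpha(\gamma)<1-w$. If $w$ is accepted, the minimum is at most $2\eta$. Since $2\eta/(1-\alpha)\le\epsilon$, this gives $R_\alpha(\gamma+\epsilon)\ge1-w-2\eta$.

We may assume $\epsilon\le1$, so that $w=-1$ is rejected. If $w=1$ is rejected too, then $R_\alpha(\gamma)=-\infty$, and we output this. Otherwise bisection finds a rejected $w$ and an accepted $w'\le w+\eta$, and $\bar\ell=1-w$ is a valid output.

\textbf{(2) The case $1/2<\alpha<1$.} The reduction uses an S-shaped reward to force a binary choice, as in sigmoidal programming~\cite{udell}. Put $\beta=2\alpha-1$ and $\mu=\min\{\beta,1-\beta\}$. We use the refined Young inequality~\cite{km}:
\begin{equation}\label{eq:young}
1-\beta+\beta u-u^\beta\ge\mu(\sqrt u-1)^2\qquad(u\ge0).
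\end{equation}
It is the weighted AM--GM inequality for $1$ and $\sqrt u$ when $\beta\le1/2$, and for $\sqrt u$ and $u$ when $\beta\ge1/2$.

Let positive integers $n_1,\dots,n_d\le B$ and the target $B$ be a \textsc{Subset Sum} instance. Define
\[
w_i=\frac{n_i}B,\qquad Z=\sum_iw_i^{-\beta/(1-\alpha)},\qquad p_i=\frac{w_i^{-\beta/(1-\alpha)}}Z,\qquad\tau_0=Z^{-(1-\alpha)}\le1,
\]
and let $\xi=(6dB)^{-2}$ and $\eta=\mu\xi/5$. In polynomial time we can compute a rational probability vector $\tilde p$ and rationals $\tau,\epsilon$ with
\[
|\tilde p_i/p_i-1|\le\eta,\qquad(1-2\eta)\tau_0\le\tau\le(1-\eta)\tau_0,\qquad0<\epsilon\le\eta\min\{\tau_0,1/B\}.
\]
Take $S=C=d$ and $\gamma=(1-\tau)/(1-\alpha)$. Every cell has a point of probability zero and loss $1$. Cell $(i,i)$ also has a point $i$ of probability $\tilde p_i$ and loss $1-1/n_i$.

For a fair $\gQ$, let $x_i=\sqrt{q_i}$ and $u_i=x_i/w_i$. Then
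\[
\sum_ix_i\le\sum_i\sqrt{k_ir_i}\le1,\qquad\sum_iq_i^\alpha p_i^{1-\alpha}=\tau_0\sum_ix_iu_i^\beta,\qquad\E_\gQ[\ell]=1-\frac1B\sum_ix_iu_i .
\]
We show that the instance is solvable if and only if $\bar\ell\ge1-1/B$.

Suppose $\sum_{i\in I}n_i=B$. Take $k_i=r_i=x_i=w_i$ for $i\in I$, and zero otherwise. Then $\sum_iq_i^\alpha\tilde p_i^{1-\alpha}\ge(1-\eta)\tau_0\ge\tau$ and the loss is $1-1/B$. So $\bar\ell\ge1-1/B$.

Conversely, suppose $\bar\ell\ge1-1/B$. By compactness, some fair $\gQ$ has loss at least $1-1/B-\epsilon$ and satisfies $\sum_iq_i^\alpha\tilde p_i^{1-\alpha}\ge\tau-\epsilon$. Therefore
\[
\sum_ix_iu_i\le1+\eta,\qquad\sum_ix_iu_i^\beta\ge\frac{1-3\eta}{1+\eta}\ge1-4\eta .
\]
Multiplying~\eqref{eq:young} at $u_i$ by $x_i$ and summing gives
\[
\mu\sum_ix_i(\sqrt{u_i}-1)^2+(1-\beta)\Big(1-\sum_ix_i\Big)\le1-\beta+\beta\sum_ix_iu_i-\sum_ix_iu_i^\beta\le5\eta=\mu\xi .
\]
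So $1-\sum_ix_i\le\xi$, and $x_i(\sqrt{u_i}-1)^2\le\xi$ for every $i$.

Let $I=\{i:u_i>1/4\}$. For $i\notin I$ we get $x_i\le4\xi$. For $i\in I$, the identity $x_i(\sqrt{u_i}-1)^2=u_i(\sqrt{x_i}-\sqrt{w_i})^2$ gives $|\sqrt{x_i}-\sqrt{w_i}|\le2\sqrt\xi$, and hence $|x_i-w_i|\le4\sqrt\xi$. Thus
\[
\Big|\sum_{i\in I}w_i-1\Big|\le4d\sqrt\xi+\xi<\frac1B .
\]
By integrality, $\sum_{i\in I}n_i=B$.

\textbf{(3) The case $\alpha\ge1$.} We reduce from maximum edge biclique, which was also used for other information measures in~\cite{bruno}. Take a bipartite graph between $[S]$ and $[C]$ with $m$ edges, and a target $2\le j\le m$. Give each cell one point, of loss $1$, and let $\gP$ be uniform on the edges.

If $\gQ$ is fair and $D_\alpha(\gQ\|\gP)<\infty$, then $\operatorname{supp}k\times\operatorname{supp}r$ is a biclique. If it has $x$ edges, Jensen's inequality gives
\[
D_\alpha(\gQ\|\gP)\ge g(x):=\int_x^m\Big(\frac mu\Big)^{\alpha-1}\frac{du}u .
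\]
Equality holds for the uniform distribution on the biclique, which is fair. The integrand is at least $1/m$, so $g(j-1)\ge g(j)+1/m$. Take $\epsilon=1/(3m)$ and a rational $\gamma\in[g(j),g(j)+\epsilon]$. Then $\bar\ell>-\infty$ if and only if some biclique has at least $j$ edges. \qed

\section{Proof for Finite Sampling Error}\label{app:sample}

\paragraph{High-Level Illustration.}
We write the true and the estimated programs in terms of quantile functions. A larger distribution function can only raise the certificate, which gives soundness. In the other direction, a change of variable carries a solution for $\bar F_c$ to a solution for $F_c$ and loses little affinity.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\textbf{(1) Confidence band.} Fix a cell. By the quantile coupling, $\hat F_c$ has the law of $G_n\circ F_c$, where $G_n$ is the empirical distribution function of $n$ uniform variables. The Bernoulli divergence satisfies $\mathrm{kl}(v\|u)\ge(\sqrt v-\sqrt u)^2$. The Chernoff bound therefore gives
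\[
\Pr\big(|\sqrt{G_n(u)}-\sqrt u|\ge t\big)\le2e^{-nt^2}.
\]
Take $t=\sqrt{\ln(2nSC/\delta)/n}$ and a union bound over $u\in\{1/n,\dots,1\}$ and all cells. Between consecutive multiples of $1/n$, the function $G_n$ is monotone and $\sqrt u$ changes by at most $1/\sqrt n$. So with probability at least $1-\delta$, we have $|\hat F_c^{1/2}-F_c^{1/2}|\le\varepsilon_n$ everywhere. On this event,
\begin{equation}\label{eq:band}
F_c\le\bar F_c\le J\circ F_c,\qquad\text{where }J(u)=(\sqrt u+\zeta)^2,\quad\zeta=2\varepsilon_n .
\end{equation}

\textbf{(2) Quantile form.} For $0<u\le p_c$, let $\varphi_c(u)=\min\{x\in[0,M]:F_c(x)\ge u\}$. Define $\bar\varphi_c$ on $(0,\bar F_c(M)]$ in the same way. The conditioning argument in Appendix~\ref{app:main} applies to any finite measure. Hence $M-U(\tau)$ is the minimum of $\sum_c\int\varphi_c\psi_c^2$ over $k$, $r$ and $\psi_c\in L^2(0,p_c)$, subject to
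\[
\sum_c\int\psi_c\ge\tau,\qquad\int\psi_c^2\le k_sr_y\quad\forall c .
\]
The same description holds for $M-\hat U(\tau)$, with $\bar\varphi_c$ on $(0,\bar F_c(M)]$.

\textbf{(3) $U(\tau)\le\hat U(\tau)$.} By~\eqref{eq:band}, $p_c\le\bar F_c(M)$, and $\bar\varphi_c\le\varphi_c$ on $(0,p_c]$. Extending each $\psi_c$ by zero preserves feasibility and does not increase the cost.

\textbf{(4) $\hat U(\tau)\le U(\tau-\kappa_n)$.} Let $(k,r,\bar\psi)$ be feasible for $\hat U(\tau)$, and extend $\bar\psi_c$ by zero to $(0,J(p_c)]$. The map $J$ sends $(0,p_c]$ onto $(\zeta^2,J(p_c)]$. Define
\[
\psi_c(u)=\bar\psi_c(J(u))\sqrt{J'(u)},\qquad0<u\le p_c .
\]
Then $\int\psi_c^2+\int_0^{\zeta^2}\bar\psi_c^2=\int\bar\psi_c^2\le k_sr_y$. By~\eqref{eq:band}, $\bar F_c(x)\ge J(u)$ implies $F_c(x)\ge u$. So $\varphi_c(u)\le\bar\varphi_c(J(u))$ wherever the right side is defined, and the cost does not increase.

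For the affinity, Cauchy--Schwarz gives
\[
\int\bar\psi_c-\int\psi_c=\int_0^{\zeta^2}\bar\psi_c+\int_0^{p_c}\psi_c\,(\sqrt{J'}-1)
\le\sqrt{k_sr_y}\,\Big(\zeta^2+\int_0^1(\sqrt{J'}-1)^2\Big)^{1/2}.
\]
Here $J'(u)=1+\zeta/\sqrt u$, and $(\sqrt{1+z}-1)^2\le\min\{z,z^2/4\}$ for $z\ge0$. We use the first bound for $u\le\zeta^2$ and the second for $u>\zeta^2$. Since $\zeta^2\ge1/n$, the last integral is at most $2\zeta^2+\frac14\zeta^2\ln n$. Each cell thus loses at most $\sqrt{k_sr_y}\,\varepsilon_n\sqrt{12+\ln n}$ in affinity. As $\sum_c\sqrt{k_sr_y}\le\sqrt{SC}$, the total loss is at most $\kappa_n$.

\textbf{(5) Slope.} The function $D(\tau)=M-U(\tau)$ is the value of a convex program as a function of a constraint level. It is therefore convex on $(-\infty,\sigma]$, and it takes values in $[0,M]$. Hence
\[
\frac{D(\tau)-D(\tau-\kappa_n)}{\kappa_n}\le\frac{D(\sigma)-D(\tau)}{\sigma-\tau}\le\frac M{\sigma-\tau},
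\]
which is the last inequality of the theorem. The first is Theorem~\ref{thm:main}(i).
\end{proof}

\end{document}
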